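\documentclass[reqno]{amsart}
\usepackage[margin=1.3in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\X}{\mathcal X}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\para}[1]{\medskip\noindent\textbf{#1.}\ }
\DeclareMathOperator{\BR}{BR}
\DeclareMathOperator{\Gap}{Gap}
\DeclareMathOperator{\Eq}{Eq}
\DeclareMathOperator{\av}{av}
\DeclareMathOperator{\ri}{ri}
\DeclareMathOperator*{\argmax}{arg\,max}

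\begin{document}

\title[Learning in monotone games with rough payoffs]
{Learning in monotone population games with rough payoffs:\\ the critical exponent is $1/4$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine how much payoff regularity best-response learning needs in monotone population games with finitely many actions.
With exact best responses, continuity is enough.
With regularized best responses it is not: the logit dynamics and logit fictitious play converge in every monotone game with $\beta$-H\"older payoffs if and only if $\beta\ge1/4$.
The positive part includes the endpoint and holds for all smooth regularizers.
For each $\beta<1/4$ we construct a strongly monotone game in which the logit dynamics have a periodic orbit and logit fictitious play approaches that orbit.
It follows that fictitious play solves every continuous monotone variational inequality on a polytope, but not on a general compact convex set.
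\end{abstract}

\maketitle
\allowdisplaybreaks

\section{Introduction}

Monotone games are one of the few classes of population games in which learning is expected to succeed from every initial state.
This expectation rests on the theorems of Hofbauer and Sandholm \cite{HS02,HS07,HS09}, by which the best reply dynamics and their regularized versions converge globally.
The proofs differentiate a gap function along an orbit and use the fact that the Jacobian of the payoff field is negative semidefinite.
Yet neither monotonicity nor the learning rules involve a derivative, so one would like to know whether monotonicity alone is responsible for convergence.

The question appears sharply in the work of Hadikhanloo, Laraki, Mertikopoulos and Sorin \cite{HLMS}.
Their continuous-time results for monotone games (Theorems 4.1 and 4.2) assume $C^1$ payoffs.
Their results for fictitious play and regularized fictitious play (Theorems 5.1 and 5.2) are deduced from these, but are stated for all continuous payoffs.
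We show that the first statement is true in this generality, that the second is false, and that the second becomes true exactly at H\"older exponent $1/4$.

\para{Overview of the paper}
Sections \ref{sec:prelim} and \ref{sec:dyn} describe the games and the dynamics.
Continuous time is treated in Section \ref{sec:cont} and discrete time in Section \ref{sec:disc}, with the following results.
\begin{enumerate}[a)]
\item
The best reply dynamics, fictitious play, and fictitious play with vanishing regularization converge in every continuous monotone game (Theorems \ref{thm:BRD} and \ref{thm:FP}).
\item
For every smooth regularizer, the regularized best reply dynamics and regularized fictitious play converge in every monotone game with $\frac14$-H\"older payoffs.
In continuous time the gap decays at the same exponential rate as in smooth games (Theorems \ref{thm:RBRD} and \ref{thm:RFP}).
\item
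For every $\beta<1/4$ there is a strongly monotone game with $\beta$-H\"older payoffs in which the logit dynamics and logit fictitious play both cycle (Theorems \ref{thm:cycle} and \ref{thm:cycle-disc}).
The discrete process is determined by its initial state, so the failure cannot be removed by selecting among solutions of a differential equation.
\end{enumerate}
Thus smoothing the players' responses can destroy convergence in a game where exact responses converge.
Section \ref{sec:ext} draws the consequences for variational inequalities.

\para{Earlier work}
Convergence of the best reply dynamics for $C^1$ monotone variational inequalities is proved by Chen, Kizilkale and Arcak \cite{CKA}.
Hough \cite{Hough} obtains the discrete counterpart on all compact convex sets, settling a conjecture of Hammond \cite{Hammond}, and Harks \cite{Harks} gives rates on polytopes under a coercivity condition.
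Both assume $C^1$ operators.
Hofbauer and Sorin \cite{HSo} dispense with derivatives in concave-convex zero-sum games, and Ghosh \cite{Ghosh} finds cycles in smooth, strongly monotone concave games.
In these last two papers each of finitely many players maximizes a nonlinear payoff, which gives different dynamics from ours.

Our methods borrow from the study of Onsager's conjecture on energy conservation in fluids \cite{Onsager}.
The proof of (b) starts from the commutator estimate of Constantin, E and Titi \cite{CET}, which on its own covers exponents above $1/3$.
We reach $1/4$ by showing that monotone payoffs are more regular along orbits than elsewhere, and we settle the endpoint by a dimension count.
The construction in (c) superposes ever faster oscillations, in the tradition of Nash \cite{Nash} and of \cite{DLS,Isett}.
It recycles finitely many blocks of coordinates as in Assouad's embedding \cite{Assouad}, and it ends with an extension argument in the style of Minty \cite{Minty}.

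\section{Preliminaries}\label{sec:prelim}

\subsection{Population games and equilibria}
A population game $\mathcal G$ with $d$ actions is a continuous payoff field $F\colon\X\to\R^d$ on the unit simplex $\X\subset\R^d$; see \cite{San10}.
We write $|\cdot|$ for the Euclidean norm and $\mathcal V=\{z\in\R^d:\sum_i z_i=0\}$, and we set
\[
\BR(x)=\argmax_{x'\in\X}\ip{F(x)}{x'},
\qquad
\Gap(x)=\max_{x'\in\X}\ip{F(x)}{x'-x}.
\]
The function $\Gap$ is continuous and nonnegative. Its zero set is the set $\Eq(\mathcal G)$ of equilibria.

\subsection{Classes of games}
The game, or its payoff field, is \emph{monotone} if
\begin{equation}\tag{Mon}\label{eq:mon}
\ip{F(x')-F(x)}{x'-x}\le0\qquad\text{for all }x,x'.
\end{equation}
It is \emph{strongly monotone} if the right-hand side can be replaced by $-c|x'-x|^2$ with $c>0$.
It is \emph{$\beta$-H\"older} if $|F(x')-F(x)|\le C|x'-x|^\beta$ for some $C$.

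\subsection{Regularization}
A \emph{regularizer} is a continuous, strictly convex function $h$ on $\X$.
Its conjugate is $h^*(p)=\max_{x\in\X}\{\ip px-h(x)\}$, and its choice map $Q_h=\nabla h^*$ returns the maximizer.
For $\eps>0$ let
\[
\BR_{\eps h}(x)=Q_h(F(x)/\eps),
\qquad
\Gap_\eps(x)=\eps h(x)+(\eps h)^*(F(x))-\ip{F(x)}x .
\]
The function $\Gap_\eps$ is continuous and nonnegative, and vanishes exactly at the fixed points of $\BR_{\eps h}$, the \emph{$\eps$-regularized equilibria}.
A monotone game has exactly one of them: existence follows from Brouwer's theorem, and uniqueness from \eqref{eq:mon} and the strict convexity of $h$.

\begin{definition}
A regularizer is \emph{smooth} if $Q_h$ is $C^2$, takes values in the relative interior $\ri\X$, and has a Jacobian that is everywhere positive definite on $\mathcal V$.
\end{definition}

The main example is the entropy $h(x)=\sum_i x_i\log x_i$, whose choice map is the \emph{logit} map $Q_h(p)_i=e^{p_i}/\sum_j e^{p_j}$.

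\subsection{Notation}
For a function $f$ of one real variable, put
\[
\Delta_rf(t)=f(t+r)-f(t),\qquad P_rf(t)=\frac1r\int_0^rf(t+s)\,ds .
\]
Products, quotients and scalar functions of vectors are taken coordinatewise.
We write $f\lesssim g$ for $f\le Cg$. The positive constants $c,C$ may change from line to line.

\section{Dynamics}\label{sec:dyn}

\subsection{Discrete-time processes}
Let $X_n\in\X$ be the state at stage $n\ge1$, with $X_1$ arbitrary, and let $\bar X_n=\frac1n\sum_{k\le n}X_k$.
We consider fictitious play \cite{Brown,Robinson}, its regularized version \cite{FL,HS02}, and its vanishingly regularized version \cite{BF}:
\begin{align}
X_{n+1}&\in\BR(\bar X_n),\tag{FP}\label{eq:FP}\\
X_{n+1}&=\BR_{\eps h}(\bar X_n),\tag{RFP}\label{eq:RFP}\\
X_{n+1}&=\BR_{\eps_nh}(\bar X_n),\qquad\eps_n\to0.\tag{VRFP}\label{eq:VRFP}
\end{align}

\subsection{Continuous-time dynamics}
On the time scale $t=\log n$, the averages $\bar X_n$ correspond to the best reply dynamics \cite{GM} and their regularized version:
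\begin{align}
\dot x&\in\BR(x)-x,\tag{BRD}\label{eq:BRD}\\
\dot x&=\BR_{\eps h}(x)-x.\tag{RBRD}\label{eq:RBRD}
\end{align}
Solutions are absolutely continuous curves in $\X$, and they need not be unique.
When $h$ is the entropy, we call \eqref{eq:RBRD} the \emph{logit dynamics} and \eqref{eq:RFP} \emph{logit fictitious play}.

\section{Analysis and results in continuous time}\label{sec:cont}

\subsection{Best reply dynamics}
For exact best responses, the finiteness of the action set replaces smoothness.

\begin{theorem}\label{thm:BRD}
In a monotone game, every solution of \eqref{eq:BRD} satisfies $\Gap(x(t))\le e^{-t}\Gap(x(0))$.
\end{theorem}

\begin{proof}
Let $g(t)=e^t\Gap(x(t))$ and fix $t>0$.
An action that is suboptimal at time $t$ is suboptimal at nearby times, so $\BR(x(s))\subseteq\BR(x(t))$ for $s$ near $t$.
For $s<t$ close to $t$, integrating \eqref{eq:BRD} therefore gives $x(t)=e^{s-t}x(s)+(1-e^{s-t})b$ with $b\in\BR(x(t))$.
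Since $x(t)-x(s)$ is a positive multiple of $b-x(s)$, \eqref{eq:mon} yields
\[
g(t)=e^s\ip{F(x(t))}{b-x(s)}\le e^s\ip{F(x(s))}{b-x(s)}\le g(s).
\]
This holds at every positive time, and $g$ is continuous.
Hence the least $s\in[0,t]$ with $g(s)\ge g(t)$ is $s=0$.
\end{proof}

\subsection{Regularized best reply dynamics: convergence}

\begin{theorem}\label{thm:RBRD}
Let $h$ be a smooth regularizer, and let $F$ be monotone and $\frac14$-H\"older.
Then every solution of \eqref{eq:RBRD} satisfies $\Gap_\eps(x(t))\le e^{-t}\Gap_\eps(x(0))$.
In particular, it converges to the $\eps$-regularized equilibrium.
\end{theorem}

The proof uses the fact that a monotone field is nearly affine on any segment where \eqref{eq:mon} is nearly an equality.

\begin{lemma}\label{lem:mid}
Let $F\colon\X\to\mathcal V$ be monotone and $\frac14$-H\"older, and let $\mathcal K\subset\ri\X$ be compact and convex.
For $x,x'\in\mathcal K$ and $m=-\ip{F(x')-F(x)}{x'-x}$, we have
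\[
\Bigl|F\Bigl(\frac{x+x'}2\Bigr)-\frac{F(x)+F(x')}2\Bigr|\lesssim m^{1/5}.
\]
\end{lemma}

\begin{proof}
Let $y=(x+x')/2$ and $\bar F=(F(x)+F(x'))/2$, and let $e\in\mathcal V$ be a unit vector.
For $\rho>0$ below a constant depending on $\mathcal K$, the point $y+\rho e$ is in $\X$.
Averaging \eqref{eq:mon} over the pairs $(y+\rho e,x)$ and $(y+\rho e,x')$ gives $\rho\ip{F(y+\rho e)-\bar F}e\le m/4$.
Hence $\ip{F(y)-\bar F}e\le m/(4\rho)+C\rho^{1/4}$.
As $m$ is bounded, we may take $\rho=cm^{4/5}$, or let $\rho\to0$ if $m=0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:RBRD}]
Replacing $h$ by $\eps h$, we take $\eps=1$ and write $Q=Q_h$.
Projecting $F$ orthogonally on $\mathcal V$ changes neither the dynamics nor the gap, so we assume $F(\X)\subset\mathcal V$.
After any positive time the orbit stays in a compact convex subset of $\ri\X$, because $Q(F(\X))$ is compact in $\ri\X$.
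By continuity of the gap, we may assume that this holds from time $0$.

Let $p(t)=F(x(t))$ and $b(t)=Q(p(t))$, and let $\norm\cdot_j$ be the norm of $L^j(\R_+,e^{-t}dt)$.
Forward shifts by at most $1$ are uniformly bounded in these norms.
For $0<r\le1$ put
\[
m_r=-\ip{\Delta_rp}{\Delta_rx}\ge0,\qquad S(r)=\sup_{0\le s\le r}\norm{\Delta_sp}_4 .
\]

\para{Step 1: the averaged energy balance}
Write $\mathcal F(x,p)=h(x)+h^*(p)-\ip px$ and $E_r=\mathcal F(P_rx,P_rp)$.
The function $E_r$ is Lipschitz, and it is bounded uniformly in $r$.
We have $(P_rp)'=\Delta_rp/r$ and $(P_rx)'=\Delta_rx/r=P_rb-P_rx$.
By convexity, the derivative of $h(P_rx)$ is at most $h(P_rb)-h(P_rx)$ almost everywhere.
Therefore
\begin{equation}\label{eq:balance}
\dot E_r+E_r+\frac{m_r}{r^2}\le\mathcal F(P_rb,P_rp)+\Pi_r,
\qquad
\Pi_r=\frac1r\ip{Q(P_rp)-P_rb}{\Delta_rp}.
\end{equation}
The term $\mathcal F(P_rb,P_rp)$ tends to $\mathcal F(b,p)=0$ uniformly as $r\to0$.
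When $Q$ is expanded around $p(t)$, the affine terms in $Q(P_rp)-P_rQ(p)$ cancel, so $|Q(P_rp)-P_rb|\lesssim r^{-1}\int_0^r|\Delta_sp|^2ds$.
This gives the first estimate below. The second follows by integrating \eqref{eq:balance} against $e^{-t}$:
\begin{equation}\label{eq:flux}
\norm{\Pi_r}_1\lesssim r^{-1}S(r)^2\norm{\Delta_rp}_2,
\qquad
\norm{m_r}_1\lesssim r^2+rS(r)^3 .
\end{equation}

\para{Step 2: gain of regularity along the orbit}
Let $r\le1/2$.
The midpoint of $x(t)$ and $x(t+2r)$ differs from $x(t+r)$ by $\frac12\Delta_r^2x(t)$.
Thus Lemma \ref{lem:mid} gives
\[
|\Delta_r^2p|\lesssim m_{2r}^{1/5}+|\Delta_r^2x|^{1/4}.
\]
Moreover $\Delta_r^2x=rP_r\Delta_r\dot x$ and $|\Delta_r\dot x|\lesssim|\Delta_rp|+r$.
By \eqref{eq:flux} and the inequalities of Jensen and Young,
\[
\norm{\Delta_r^2p}_4
\le C\bigl(r^2+rS(2r)^3\bigr)^{1/5}+C\bigl(r^2+rS(2r)\bigr)^{1/4}
\le\tfrac12S(2r)+Cr^{1/3}.
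\]
Since $2\Delta_r=\Delta_{2r}-\Delta_r^2$, we get $S(r)\le\frac34S(2r)+Cr^{1/3}$.
As $\frac34\,2^{1/3}<1$, iteration yields
\begin{equation}\label{eq:third}
S(r)\lesssim r^{1/3},\qquad\norm{\Delta_r\dot x}_4\lesssim r^{1/3},\qquad\norm{m_r}_1\lesssim r^2 .
\end{equation}

\para{Step 3: different scales are almost orthogonal}
So far $\norm{\Pi_r}_1$ is only known to be bounded.
Let $H(t)$ be the Jacobian of $Q$ at $p(t)$. It is symmetric, bounded, and uniformly positive definite on $\mathcal V$.
Fix $\vartheta\in(0,1)$ and set $z_r=r^{-1/3}H^{1/2}P_{\vartheta r}\Delta_rp$.
By \eqref{eq:third}, with constants independent of $\vartheta$,
\begin{equation}\label{eq:z}
\norm{z_r}_4\lesssim1,\qquad r^{-1/3}\norm{\Delta_rp}_2\lesssim\norm{z_r}_2+\vartheta^{1/3}.
\end{equation}
We claim that, for $0<u<v\le1/2$,
\begin{equation}\label{eq:orth}
\norm{\ip{z_u}{z_v}}_1\lesssim\vartheta^{-1}\bigl[(v^2/u)^{1/3}+(u/v)^{2/3}\bigr].
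\end{equation}
Consider the operators $D_1=P_{\vartheta u}\Delta_u-(u/v)\Delta_v$ and $D_2=\Delta_{\vartheta v}\Delta_v$.
Each has the form $D_jf(t)=\int f(t+s)\,d\nu_j(s)$, where $\nu_j$ is a signed measure on $[0,2v]$ of total mass $0$ and total variation at most $4$.
Consequently
\[
\ip{D_1p}{D_2x}+\ip{D_2p}{D_1x}
=\iint m_{|s-s'|}\bigl(t+\min\{s,s'\}\bigr)\,d\nu_1(s)\,d\nu_2(s'),
\]
and the right-hand side has $L^1$ norm $O(v^2)$.
We have $D_1x=u(P_{\vartheta u}P_u\dot x-P_v\dot x)$ and $D_2x=\vartheta vP_{\vartheta v}\Delta_v\dot x$.
So \eqref{eq:third} gives $\norm{D_1x}_2\lesssim uv^{1/3}$, $\norm{D_2x}_2\lesssim v^{4/3}$ and $\norm{D_2p}_2\lesssim v^{1/3}$.
It follows that
\[
\norm{\ip{P_{\vartheta u}\Delta_up}{D_2x}}_1\lesssim v^2+uv^{2/3}.
\]
Finally, $\Delta_s\dot x=H\Delta_sp+O(|\Delta_sp|^2+s)$, so $\norm{D_2x-\vartheta vHP_{\vartheta v}\Delta_vp}_2\lesssim v^{5/3}$.
Substituting this in the last display costs $O(u^{1/3}v^{5/3})=O(v^2)$.
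Division by $\vartheta u^{1/3}v^{4/3}$ proves \eqref{eq:orth}.

\para{Step 4: conclusion}
Fix an integer $L$ and let $r_j=\delta^{1+j/(2L)}$ for $j=1,\dots,L$.
By \eqref{eq:orth}, $\norm{\ip{z_{r_i}}{z_{r_j}}}_1\to0$ as $\delta\to0$ whenever $i\ne j$.
At each time the Gram matrix of the vectors $z_{r_j}$ has rank at most $d$, so its trace is at most $\sqrt d$ times its Frobenius norm:
\[
\sum_j|z_{r_j}|^2\le\sqrt d\,\Bigl[\Bigl(\sum_j|z_{r_j}|^4\Bigr)^{1/2}+\sum_{i\ne j}|\ip{z_{r_i}}{z_{r_j}}|\Bigr].
\]
Integrating gives $\min_j\norm{z_{r_j}}_2^2\le C\sqrt{d/L}+o(1)$ as $\delta\to0$.
Since $L$ is arbitrary, $\liminf_{r\to0}\norm{z_r}_2=0$.
Since $\vartheta$ is arbitrary, \eqref{eq:z} gives $\liminf_{r\to0}r^{-1/3}\norm{\Delta_rp}_2=0$.

By \eqref{eq:flux} and \eqref{eq:third}, $\norm{\Pi_r}_1\to0$ along some sequence $r\to0$.
Passing to the limit in \eqref{eq:balance}, the continuous function $E(t)=\Gap_1(x(t))$ satisfies $\dot E+E\le0$ in the sense of distributions.
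Hence $e^tE(t)$ is nonincreasing.
\end{proof}

\subsection{Regularized best reply dynamics: cycles}\label{sec:cycle}

\begin{theorem}\label{thm:cycle}
For every $\beta\in(0,1/4)$ and $\eps>0$, there is a strongly monotone, $\beta$-H\"older game in which the logit dynamics have a nonconstant periodic orbit.
\end{theorem}

It is convenient to allow populations of any mass $M$.
If $F$ is defined on $M\X$ and $F(x)=\log b$ with $b\in M\X$, then $b/M$ is the logit response to $x/M$ in the game $\eps F(M\,\cdot)$.
So we seek a closed curve $x(t)$ of constant mass with $b=x+\dot x>0$, and a strongly monotone H\"older field such that $F(x(t))=\log b(t)$.

The curve $b$ will be an infinite product of factors $1+a_k\varphi(\omega_kt+\theta)$, where
\[
\varphi(\theta)=\sin\theta-\sin2\theta=\Phi'(\theta),\qquad\Phi(\theta)=-\cos\theta+\tfrac12\cos2\theta .
\]
The linear terms in the expansion of $\log b$ will be produced by an explicit monotone field.
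The quadratic terms will make the remainder monotone along the curve, by a margin that absorbs all errors.

Let $\av$ denote the mean over a period.
For a trigonometric polynomial $G$ of degree at most $6$, let $\norm G$ be its supremum norm and let $I_u(G)=\av(\Delta_uG\,\Delta_u\Phi)$.
Since $\varphi^2=1-\cos\theta-\frac12\cos2\theta+\cos3\theta-\frac12\cos4\theta$, we have
\begin{equation}\label{eq:I}
I_u(\varphi)=0,\qquad I_u(\varphi^2)=\tfrac12(1-\cos u)^2,\qquad|I_u(G)|\lesssim\norm G(1-\cos u).
\end{equation}
The middle identity is the source of the margin.

\para{Parameters}
Because $\beta<1/4$, we can choose $\sigma\in(3/10,1/3)$ and $\zeta>0$ such that
\begin{equation}\label{eq:par}
\sigma(1-\beta)>\beta+2\zeta,\qquad\kappa:=1+3\sigma+3\zeta<2 .
\end{equation}
Set $q=1+1/\beta$. Then $q>5$, $\zeta<1/30$ and $\sigma q>1+2\sigma+2\zeta$.
Fix an integer $N$ with $(1+\zeta)^N\ge2/\zeta$.
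For a large integer $J$ and $k\ge0$, put
\[
\omega_k=2^{\lceil J(1+\zeta)^k\rceil},\qquad a_k=\omega_k^{-\sigma},\qquad\lambda_k=\omega_k^\zeta,\qquad\Omega=\omega_0 .
\]
In this subsection, \emph{implied constants do not depend on $J$ or $k$}.
For large $J$ we have $2\omega_k\le\omega_{k+1}\le2\omega_k^{1+\zeta}$ and $\omega_k\le\lambda_{k+N}$.
Summing geometric series gives, for $s\in\{\sigma,2\sigma\}$ and $r>0$,
\begin{equation}\label{eq:sums}
\sum_k(a_k\lambda_k^3+a_k^4\omega_k)\lesssim\Omega^{-1/5},
\quad
\sum_{l\ge k+N}a_l\lesssim\omega_k^{-2},
\quad
\sum_k\omega_k^{-s}\min\{1,\omega_kr\}\lesssim r^s .
\end{equation}

\para{Actions and base curve}
There are $d=3+102N$ actions.
Three of them form the \emph{clock} $B_*$.
The others form blocks $B_0,\dots,B_{2N-1}$ of $51$ actions, each indexed by $\Z_3\times\Z_{17}$.
We set $B_{k+N}=B_k$ for $k\ge N$.
The $k$-th oscillation will be placed in $B_k$, so the first $N$ blocks are used once and the others are used cyclically.

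Let $y\colon\R/2\pi\Z\to\R^3$ be the embedded curve of Lemma \ref{lem:rps} in the appendix.
Define $x^0(t)=1+y(\Omega t)/\Omega$ on $B_*$, $x^0=1$ on $B_0,\dots,B_{N-1}$, and $x^0_{(j,l)}(t)=1+y_j(\Omega t)/\Omega$ on the other blocks.
Let $b^0=x^0+\dot x^0$.
Each nonconstant coordinate of $\log b^0$ differs from $\log(1+y_j'(\Omega t))$ by an $O(1)$-Lipschitz function.
So Lemma \ref{lem:rps} gives
\begin{equation}\label{eq:base}
|\ip{\Delta_r\log b^0}{\Delta_rx^0}|\lesssim r^2,\qquad|\Delta_r\log b^0|\lesssim\Omega|r| .
\end{equation}

\para{The iteration}
Let $\mathcal Ef(t)=\int_0^\infty e^{-s}f(t-s)\,ds$, the bounded solution $x$ of $x+\dot x=f$.
Suppose that $b^k$ and $x^k=\mathcal Eb^k$ are defined, and let $w_k$ be the restriction of $b^k$ to $B_k$.
With $\theta^\circ$ and $\Theta$ as in Lemma \ref{lem:phase}, put $\theta_k=\theta^\circ$ for $k<N$ and $\theta_k=\Theta(w_k,x^k|_{B_k})$ for $k\ge N$.
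Define
\[
\psi_k(t)=\omega_kt+\theta_k(t),\qquad
b^{k+1}=\begin{cases}w_k\,(1+a_k\varphi(\psi_k))&\text{on }B_k,\\ b^k&\text{elsewhere.}\end{cases}
\]
Vectors such as $G(\psi_k)$ live on $B_k$ and are extended by zero.
The phases are chosen so that, at every time and for every trigonometric polynomial $G$ of degree at most $8$,
\begin{equation}\label{eq:cub}
\ip{G(\theta_k)}{w_k}=\ip{G(\theta_k)}{x^k}=51\av(G),
\quad\text{and hence}\quad
\ip{G(\theta_k)}{\dot x^k}=0 .
\end{equation}

For large $J$ the iteration is well defined.
Indeed, by induction, \eqref{eq:cub} shows that every block keeps mass $51$.
Also $|b^k-b^0|+|x^k-x^0|\lesssim\sum_la_l$, so the arguments of $\Theta$ stay in its domain.
The limits $b=\lim b^k$ and $x=\mathcal Eb$ have mass $d$ and period $2\pi/\Omega$, and their coordinates lie between two positive constants.
On the clock we have $x=x^0$, so $\dot x$ never vanishes.

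We also have, on $B_k$,
\begin{equation}\label{eq:slow}
|\partial_t^jw_k|+|\partial_t^jx^k|+|\partial_t^j\theta_k|\lesssim\lambda_k^j\qquad(j=0,1,2).
\end{equation}
The bound for $w_k$ implies the other two.
For $k<2N$ it follows from the definition of $b^0$ and $\Omega\le\lambda_N$.
If it holds for some $k\ge N$, then for $j=1,2$ and large $J$,
\[
|\partial_t^jw_{k+N}|\le C(\lambda_k^j+a_k\omega_k^j)\le\omega_k^j\le\lambda_{k+N}^j ,
\]
so the constant does not grow along the induction.

Applying $1+\partial_t$ to $(a_k/\omega_k)w_k\Phi(\psi_k)$ gives $b^{k+1}-b^k+O(a_k\lambda_k/\omega_k)$.
By \eqref{eq:sums}, $b-b^{k+1}=O(\omega_k^{-2})$ on $B_k$.
Both $\mathcal Ef$ and its derivative are bounded by $2\sup|f|$.
Therefore, on $B_k$,
\begin{equation}\label{eq:exp}
x=x^k+\frac{a_k}{\omega_k}w_k\Phi(\psi_k)+e_k,
\qquad
|e_k|+|\dot e_k|\lesssim\frac{a_k\lambda_k}{\omega_k}.
\end{equation}

The next lemma shows that different oscillations barely interact.

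\begin{lemma}\label{lem:pair}
For every trigonometric polynomial $G$ of degree at most $6$ and all $r\in\R$, we have, uniformly in time,
\begin{align}
|\ip{G(\psi_k)}{\Delta_rx}|&\lesssim\norm G\bigl(a_k\min\{|r|,1/\omega_k\}+\lambda_kr^2+\lambda_k|r|/\omega_k\bigr),\label{eq:pair1}\\
\ip{\Delta_r[G(\psi_k)]}{\Delta_rx}&=51\frac{a_k}{\omega_k}I_{\omega_kr}(G)+O(\norm G\lambda_kr^2).\label{eq:pair2}
\end{align}
\end{lemma}

\begin{proof}
By \eqref{eq:exp}, $\dot x=\dot x^k+a_kw_k\varphi(\psi_k)+O(\lambda_k/\omega_k)$ on $B_k$.
Replace $\theta_k(t)$ by $\theta_k(s)$ using \eqref{eq:slow}, and apply \eqref{eq:cub} at time $s$. This gives
\begin{multline}\label{eq:kernel}
\ip{G(\psi_k(t))}{\dot x(s)}
=51a_k\av\bigl(G(\omega_kt+\cdot)\,\varphi(\omega_ks+\cdot)\bigr)\\
+O\bigl(\norm G\lambda_k(|t-s|+1/\omega_k)\bigr).
\end{multline}
Integrating in $s$ from $t$ to $t+r$ proves \eqref{eq:pair1}.
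If $\omega_k|r|\ge1$, we do the same with $G(\psi_k(t+r))$ and subtract, which proves \eqref{eq:pair2}.
If $\omega_k|r|<1$, we use $\partial_t[G(\psi_k)]=\omega_kG'(\psi_k)+O(\norm G\lambda_k)$, apply \eqref{eq:kernel} to $\omega_kG'$, and integrate both variables from $t$ to $t+r$.
\end{proof}

We now build the field that produces the linear terms. This step uses the first inequality in \eqref{eq:par}.

\begin{lemma}\label{lem:A}
There is a strongly monotone, $\beta$-H\"older map $A\colon[0,3d]^d\to\R^d$ such that $A(x(t))-\sum_ka_k\varphi(\psi_k(t))$ is $O(1)$-Lipschitz in $t$.
\end{lemma}

\begin{proof}
Let $\mathcal T$ be the span of $\cos\theta,\sin\theta,\cos2\theta,\sin2\theta$, with inner product $51\av(G_1G_2)$.
Differentiation $\partial$ is skew-symmetric on $\mathcal T$. Let
\[
Z(Y)=\chi_0(|Y|)\,\partial Y-C_0\min\{(|Y|-1)_+,3\}\,Y/|Y|,
\]
where $\chi_0$ is smooth, equals $1$ on $[0,2]$, and vanishes on $[3,\infty)$.
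This map is bounded and Lipschitz, and equals $\partial$ on the unit ball.
The first term has a skew-symmetric Jacobian outside the shell $2\le|Y|\le3$.
The subtracted term is the gradient of a convex function whose Hessian is at least $C_0/2$ on that shell.
So $Z$ is monotone for a large constant $C_0$.

Define $V_k(t)\colon\mathcal T\to\R^{B_k}$ by $V_kG=G(\theta_k)$.
By \eqref{eq:cub}, its adjoint satisfies
\begin{equation}\label{eq:V}
V_k^*(w_kV_kG)=G,\qquad V_k^*x^k=0,\qquad\dot V_k^*x^k=-V_k^*\dot x^k=0 .
\end{equation}
Time can be read off the clock.
Take a smooth map $\varpi$ from a tubular neighborhood of the curve $y$ to $\R/2\pi\Z$ with $\varpi(y(s))=s$.
Take also a smooth cutoff $\chi$, compactly supported in that neighborhood and equal to $1$ near the curve.
For a point $\xi$ of the cube let $\tau(\xi)=\varpi(\Omega(\xi_{B_*}-1))/\Omega$, wherever this is defined.
Then $\tau(x(t))=t$ modulo $2\pi/\Omega$. Put
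\[
Y_k(\xi)=\begin{cases}V_k^*\xi_{B_k}&\text{if }k<N,\\ \chi(\Omega(\xi_{B_*}-1))\,V_k(\tau(\xi))^*\xi_{B_k}&\text{if }k\ge N,\end{cases}
\]
noting that $V_k$ is constant for $k<N$.
On the support of the cutoff, $|D\tau|\lesssim1$ and $|D^2\tau|\lesssim\Omega$.
Since $\Omega\le\lambda_k$ for $k\ge N$, \eqref{eq:slow} gives $|D^jY_k|\lesssim\lambda_k^j$ for $j=1,2$ and all $k$.
By \eqref{eq:exp} and \eqref{eq:V},
\[
Y_k(x(t))=\frac{a_k}{\omega_k}\Phi(\omega_kt+\cdot)+V_k^*e_k ,
\]
which has norm at most $\rho_k=C_1a_k\lambda_k/\omega_k$ for a suitable constant $C_1$. Define
\[
Z_k(\xi)=\omega_k\rho_kZ(Y_k(\xi)/\rho_k),\qquad A_k(\xi)=DY_k(\xi)^*Z_k(\xi).
\]

We have $|Z_k|\lesssim a_k\lambda_k$ and $|A_k|\lesssim a_k\lambda_k^2$, and $A_k$ is $O(\omega_k\lambda_k^2)$-Lipschitz.
Its $\beta$-H\"older seminorm is thus $O(a_k^{1-\beta}\omega_k^\beta\lambda_k^2)$, which is summable by \eqref{eq:par}.
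Next, both $DY_k(\xi)(\xi'-\xi)$ and $DY_k(\xi')(\xi'-\xi)$ equal $Y_k(\xi')-Y_k(\xi)+O(\lambda_k^2|\xi'-\xi|^2)$.
Since $Z$ is monotone,
\[
\ip{A_k(\xi')-A_k(\xi)}{\xi'-\xi}\le Ca_k\lambda_k^3|\xi'-\xi|^2 .
\]
By \eqref{eq:sums}, $A(\xi)=-\xi+\sum_kA_k(\xi)$ is therefore strongly monotone for large $J$.

Along the curve, $Z_k(x(t))=a_k\varphi(\omega_kt+\cdot)+\omega_k\partial V_k^*e_k$, and its time derivative is $O(a_k\omega_k)$.
The $B_k$-component of $A_k(x(t))$ is $a_k\varphi(\psi_k)+\omega_kV_k\partial V_k^*e_k$, and the second term has time derivative $O(a_k\lambda_k^2)$.
For $k\ge N$ there is also a clock component, which by \eqref{eq:V} equals
\[
\ip{\dot V_k^*(x-x^k)}{Z_k(x)}\,\nabla\tau(x).
\]
On $B_k$, the difference $x-x^k$ is $O(a_k\lambda_k/\omega_k)$ and has derivative $O(a_k)$.
So the clock component has time derivative $O(a_k^2\lambda_k^2)$.
These bounds sum to $O(1)$, and $\dot x=O(1)$.
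\end{proof}

\begin{lemma}\label{lem:R}
Let $R(t)=\log b(t)-A(x(t))$.
If $J$ is large enough, there are $c,C_J>0$ such that, at all times and for $|r|\le\pi/\Omega$,
\[
-\ip{\Delta_rR}{\Delta_rx}\ge c|r|^\kappa,\qquad|\Delta_rR|\le C_J|r|^{2\sigma}.
\]
\end{lemma}

\begin{proof}
We have $\log b=\log b^0+\sum_k\log(1+a_k\varphi(\psi_k))$.
Expand each logarithm to third order.
The remainders have time derivatives $O(a_k^4\omega_k)$, so \eqref{eq:sums} and Lemma \ref{lem:A} give
\[
R=\log b^0+\sum_kG_k(\psi_k)+R_0,\qquad G_k=-\tfrac12a_k^2\varphi^2+\tfrac13a_k^3\varphi^3,
\]
where $R_0$ is $O(1)$-Lipschitz.
The bound on $|\Delta_rR|$ follows from \eqref{eq:sums}.

The vector $\log b^0$ vanishes on $B_0,\dots,B_{N-1}$.
On the other coordinates $|\dot x-\dot x^0|\lesssim\sum_{l\ge N}a_l\lesssim\Omega^{-2}$.
Hence \eqref{eq:base} gives $\ip{\Delta_r\log b^0}{\Delta_rx}=O(r^2)$.
By \eqref{eq:pair2}, \eqref{eq:I} and \eqref{eq:sums}, it follows that
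\[
-\ip{\Delta_rR}{\Delta_rx}=\frac{51}4\sum_k\frac{a_k^3}{\omega_k}(1-\cos\omega_kr)^2+O(r^2).
\]
For $r\neq0$, take the largest $k$ with $\omega_k|r|\le\pi$.
Since $\omega_{k+1}\le2\omega_k^{1+\zeta}$, we have $\omega_k\ge|r|^{\zeta-1}$.
The $k$-th term is then at least $c\,\omega_k^{3-3\sigma}r^4\ge c|r|^\kappa$.
As $\kappa<2$ and $|r|\le\pi/\Omega$, this absorbs the error when $J$ is large.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:cycle}]
Fix a large $J$.
Since $2\sigma q>\kappa$, Lemma \ref{lem:R} and periodicity show that the pairs $(x(t),R(t))$ satisfy the hypothesis of Lemma \ref{lem:ext}.
That lemma provides a monotone, $\beta$-H\"older map $\tilde R$ on $\R^d$ with $\tilde R(x(t))=R(t)$.
Then $F=A+\tilde R$ is strongly monotone and $\beta$-H\"older, and $F(x(t))=\log b(t)$.
\end{proof}

\section{Analysis and results in discrete time}\label{sec:disc}

\subsection{Fictitious play and its variants: convergence}

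\begin{theorem}\label{thm:FP}
In every monotone game, $\bar X_n$ converges to $\Eq(\mathcal G)$ under \eqref{eq:FP}.
The same holds under \eqref{eq:VRFP}, for any regularizer and any sequence $\eps_n\to0$.
\end{theorem}

\begin{theorem}\label{thm:RFP}
Let $h$ be a smooth regularizer, and let $F$ be monotone and $\frac14$-H\"older.
Then $\bar X_n$ and $X_n$ converge under \eqref{eq:RFP} to the $\eps$-regularized equilibrium.
\end{theorem}

\begin{proof}[Proof of Theorems \ref{thm:FP} and \ref{thm:RFP}]
We use the limit-orbit argument of \cite{BHS}; see also \cite{HSo,Hough}.
The Lipschitz curve $\bar x(t)=e^{-t}\int_0^{e^t}X_{\lceil s\rceil}\,ds$ satisfies $\bar x(\log n)=\bar X_n$.
Between $\log n$ and $\log(n+1)$ we have $\bar x+\dot{\bar x}=X_{n+1}$ and $\bar x=\bar X_n+O(1/n)$.

Suppose that $\bar X_{n_j}\to x^*$.
Along a subsequence, the shifts $\bar x(\log n_j+\cdot)$ converge locally uniformly, and their derivatives weakly, to a curve $x\colon\R\to\X$ with $x(0)=x^*$.
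By convexity, $x+\dot x\in\X$ almost everywhere.
Under \eqref{eq:FP} and \eqref{eq:VRFP}, $\ip{F(\bar X_n)}{X_{n+1}}\ge\max_iF_i(\bar X_n)-o(1)$, because $h$ is bounded.
This inequality passes to the weak limit, so $x$ solves \eqref{eq:BRD}.
Theorem \ref{thm:BRD} gives $\Gap(x^*)\le e^{-t}\Gap(x(-t))$ for all $t>0$, whence $\Gap(x^*)=0$.

Under \eqref{eq:RFP}, the continuity of $\BR_{\eps h}$ shows that $x$ solves \eqref{eq:RBRD}.
Theorem \ref{thm:RBRD} gives $\Gap_\eps(x^*)=0$ in the same way.
So $\bar X_n$ converges to the regularized equilibrium, and so does $X_{n+1}=\BR_{\eps h}(\bar X_n)$.
\end{proof}

\subsection{Regularized fictitious play: cycles}
A periodic orbit of a non-Lipschitz equation need not be tracked by its discretization, so the negative result needs a separate argument.

\begin{theorem}\label{thm:cycle-disc}
For every $\beta\in(0,1/4)$ and $\eps>0$, there are a strongly monotone, $\beta$-H\"older game and an initial state $X_1$ with the following property.
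Under logit fictitious play, the accumulation points of $\bar X_n$ form a periodic orbit of the logit dynamics that does not contain the regularized equilibrium.
\end{theorem}

We keep the objects of Section \ref{sec:cycle}.
The integer $J$ is now large and fixed, and constants may depend on it.
By \eqref{eq:sums}, $b$ is $\sigma$-H\"older.
If the averages $\bar X_n$ are to lie on the curve $x$, the states $X_{n+1}$ must essentially be short time averages of $b$.
We first study the effect of this averaging. Let
\[
T(u)=u-\frac{u^2}2+\frac{u^3}3,\qquad
G_k^\gamma=T(a_kP_{\omega_k\gamma}\varphi)-T(a_k\varphi),\qquad
U^\gamma=\sum_kG_k^\gamma(\psi_k).
\]

\begin{lemma}\label{lem:U}
For all sufficiently small $\gamma,\gamma'>0$, the following hold uniformly in time.
\begin{enumerate}[(i)]
\item $\log P_\gamma b=\log b+U^\gamma+O(\gamma)$, $|U^\gamma|\lesssim\gamma^\sigma$, and $|U^\gamma-U^{\gamma'}|\lesssim|\log(\gamma/\gamma')|$.
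\item $|\ip{U^\gamma}{\Delta_rx}|\lesssim\gamma|r|^{2\sigma}+r^2$ for $|r|\le1$.
\item $-\ip{\Delta_rU^\gamma}{\Delta_rx}\ge c\gamma^{1+2\sigma+2\zeta}-Cr^2$ for $\gamma/2\le r\le1/\Omega$.
\end{enumerate}
\end{lemma}

\begin{proof}
We have $\norm{P_\nu\varphi-\varphi}\lesssim\min\{1,\nu\}$ and $\norm{\partial_\nu P_\nu\varphi}\lesssim1/\nu$.
Hence
\[
\norm{G_k^\gamma}\lesssim a_k\min\{1,\omega_k\gamma\},\qquad\norm{G_k^\gamma-G_k^{\gamma'}}\lesssim a_k|\log(\gamma/\gamma')| .
\]
Together with \eqref{eq:sums}, this gives the last two bounds in (i).
Together with \eqref{eq:sums} and \eqref{eq:pair1}, it gives (ii).
On $B_k$, \eqref{eq:slow} yields
\[
\frac{P_\gamma b^{k+1}}{P_\gamma b^k}=1+a_k(P_{\omega_k\gamma}\varphi)(\psi_k)+O(a_k\lambda_k\gamma).
\]
The values of $\log(1+u)-T(u)$ at $u=a_kP_{\omega_k\gamma}\varphi$ and $u=a_k\varphi$ differ by $O(a_k^4\omega_k\gamma)$.
Also $\log P_\gamma b^0=\log b^0+O(\gamma)$.
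Taking logarithms and summing over $k$ completes the proof of (i).

By \eqref{eq:pair2}, the left-hand side of (iii) equals
\begin{equation}\label{eq:visc}
-51\sum_k\frac{a_k}{\omega_k}I_{\omega_kr}(G_k^\gamma)+O(r^2).
\end{equation}
Write $\nu=\omega_k\gamma$. From $P_\nu\varphi=\Delta_\nu\Phi/\nu$ we compute
\[
-I_u(P_\nu\varphi-\varphi)=\frac1\nu\Bigl[(1-\cos\nu)(1-\cos u)+\tfrac14(1-\cos2\nu)(1-\cos2u)\Bigr]\ge0 .
\]
The nonlinear part of $G_k^\gamma$ has norm at most an absolute constant times $a_k^2\min\{1,\nu\}$.
Since all $a_k$ are small, \eqref{eq:I} gives
\[
-I_u(G_k^\gamma)\ge ca_k\nu(1-\cos u)\quad\text{if }\nu\le2,
\qquad
-I_u(G_k^\gamma)\ge-Ca_k^2\quad\text{if }\nu>2 .
\]
So the indices with $\nu>2$ contribute at least $-C\gamma^{1+3\sigma}$ to \eqref{eq:visc}, and the other contributions are nonnegative.
The largest $k$ with $\omega_kr\le1$ has $\nu\le2$ and $\omega_k\ge cr^{\zeta-1}$.
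It contributes at least $c\gamma\omega_k^{2-2\sigma}r^2\ge c\gamma r^{2\sigma+2\zeta}\ge c\gamma^{1+2\sigma+2\zeta}$.
As $2\zeta<\sigma$, this proves (iii) for small $\gamma$.
\end{proof}

Successive laps pass close to the same states with different step sizes, and so they require different payoffs there.
To keep the laps apart, we run two copies of the curve with a slowly vanishing lag. Let
\begin{gather*}
t_n^1=\log n,\qquad t_n^2=\log n+n^{-7/10},\\
z_n=(x(t_n^1),x(t_n^2)),\qquad v_n=(n+1)z_{n+1}-nz_n .
\end{gather*}

\begin{lemma}\label{lem:tail}
There are $n_0$ and $c>0$ such that $v_n>0$ for $n\ge n_0$, the vectors $R_n=\log v_n-(A(x(t_n^1)),A(x(t_n^2)))$ are bounded, and
\begin{equation}\label{eq:tail}
-\ip{R_m-R_n}{z_m-z_n}\ge c|R_m-R_n|^q\qquad\text{for all }m>n\ge n_0 .
\end{equation}
\end{lemma}

\begin{proof}
Put $\eta_n^1=0$ and $\eta_n^2=-\frac7{10}n^{-7/10}$.
The step $\gamma=t_{n+1}^j-t_n^j$ satisfies $(n+1)\gamma=1+\eta_n^j+O(1/n)$.
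Evaluating all functions at $t_n^j$, we get
\[
v_n^j=x+(n+1)\gamma P_\gamma(b-x)=P_{1/n}b+\eta_n^j(b-x)+O(1/n).
\]
Here we used $|P_\gamma b-b|\lesssim\gamma^\sigma$, $|\partial_\gamma P_\gamma b|\lesssim\gamma^{\sigma-1}$ and $\sigma+7/10>1$.
So $v_n>0$ for large $n$.
With the $\sigma$-H\"older function $g=(b-x)/b$, Lemma \ref{lem:U}(i) gives
\begin{equation}\label{eq:Rn}
R_n^j=R(t_n^j)+U^{1/n}(t_n^j)+\eta_n^jg(t_n^j)+O(1/n)=R(t_n^j)+O(n^{-\sigma}).
\end{equation}

Let $r_j\in[-\pi/\Omega,\pi/\Omega]$ represent $t_m^j-t_n^j$ modulo the period, and let $r=\max_j|r_j|$.
Denote the left-hand side of \eqref{eq:tail} by $W$.
By \eqref{eq:Rn} and Lemma \ref{lem:R},
\begin{equation}\label{eq:crude}
W\ge cr^\kappa-Cn^{-\sigma}r,\qquad|R_m-R_n|\lesssim r^{2\sigma}+n^{-\sigma}.
\end{equation}
For any fixed $r_0>0$, this proves \eqref{eq:tail} for the pairs with $r\ge r_0$, provided $n_0$ is large.
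We may thus assume that $r$ is so small that errors of order $r^2$ are absorbed by $cr^\kappa$.

\para{Case 1: $\log(m/n)\le1/\Omega$}
For large $n$ we have $1/(2n)\le r_2\le r_1=r=\log(m/n)$.
By Lemma \ref{lem:U}(i), $|U^{1/m}-U^{1/n}|\lesssim r$. Also
\[
|\eta_m^jg(t_m^j)-\eta_n^jg(t_n^j)|\lesssim r+n^{-7/10}r^\sigma\lesssim r .
\]
Thus $R_m^j-R_n^j=\Delta_{r_j}(R+U^{1/n})(t_n^j)+O(r)$.
Lemmas \ref{lem:R} and \ref{lem:U}(iii) now give $W\ge c(r^\kappa+n^{-(1+2\sigma+2\zeta)})$.
Since $2\sigma q>\kappa$ and $\sigma q>1+2\sigma+2\zeta$, \eqref{eq:tail} follows from \eqref{eq:crude}.

\para{Case 2: $\log(m/n)>1/\Omega$}
Modulo the period, $r_1-r_2$ equals $n^{-7/10}-m^{-7/10}$, which lies between $cn^{-7/10}$ and $\pi/\Omega$.
Hence $n^{-7/10}\lesssim r$.
Apply Lemma \ref{lem:U}(ii) at $t_n^j$ with increment $r_j$, and at $t_m^j$ with increment $-r_j$.
The terms $U^{1/n}$ and $U^{1/m}$ in \eqref{eq:Rn} then contribute $O(r^{10/7+2\sigma}+r^2)=O(r^2)$ to $W$.
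The last two terms in the first expression of \eqref{eq:Rn} contribute $O(n^{-7/10}r)=O(r^2)$.
So $W\ge cr^\kappa$ by Lemma \ref{lem:R}.
By \eqref{eq:crude}, $|R_m-R_n|\lesssim r^{3/7}$, and \eqref{eq:tail} follows because $3q/7>2>\kappa$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:cycle-disc}]
It remains to supply the first $n_0$ stages.
We add one action, labelled $0$, and use the total mass $M=2d+u$, where $u=1/n_0$.
For a large $L$, let $u_n=e^{-L(n_0+1-n)}$ for $2\le n\le n_0$, and let $u_1=1-\sum_{n=2}^{n_0}u_n$. Define
\[
X_n=\Bigl(u_n,\frac{M-u_n}{2d}z_{n_0}\Bigr)\quad(n\le n_0),
\qquad
X_{n+1}=(u,v_n)\quad(n\ge n_0).
\]
These vectors are positive and have mass $M$, and $\bar X_n=(u,z_n)$ for all $n\ge n_0$.
Put $\hat A(\xi_0,\xi',\xi'')=(-\xi_0,A(\xi'),A(\xi''))$ and $\hat R_n=\log X_{n+1}-\hat A(\bar X_n)$.

The pairs $(\bar X_n,\hat R_n)$ satisfy the hypothesis of Lemma \ref{lem:ext}.
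For $m>n\ge n_0$ this is Lemma \ref{lem:tail}.
Now let $n<n_0$ and $m>n$.
As $L\to\infty$, the $0$-th coordinate of $\bar X_k$ tends to $1/k$ for each $k\le n_0$.
So the $0$-th coordinate of $\bar X_n-\bar X_m$ is at least $1/(2n_0^2)$ for large $L$.
That of $\hat R_m-\hat R_n$ is at least $L-C$, and all other coordinates are bounded uniformly in $m$ and $L$.
Fixing $L$ large, we get $-\ip{\hat R_m-\hat R_n}{\bar X_m-\bar X_n}\ge1$.
This suffices, since the sequence $\hat R_n$ is bounded.

Adding the resulting extension to $\hat A$ gives a strongly monotone, $\beta$-H\"older field $F$ with $F(\bar X_n)=\log X_{n+1}$ for all $n\ge1$.
After rescaling as in Section \ref{sec:cycle}, $(X_n)$ is therefore the sequence that logit fictitious play generates from $X_1$.

Every tail of the sequence $\log n$ is dense modulo $2\pi/\Omega$.
Along a subsequence on which $\log n\to t$ modulo the period, we have $\bar X_n\to(u,x(t),x(t))$ and $X_{n+1}\to(u,b(t),b(t))$.
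So the accumulation points of $\bar X_n$ form the curve $(u,x(t),x(t))$, and this curve solves the logit dynamics by continuity of $F$.
It contains no rest point because $\dot x$ never vanishes.
\end{proof}

Theorems \ref{thm:RBRD}, \ref{thm:cycle}, \ref{thm:RFP} and \ref{thm:cycle-disc} combine to give our main result.

\begin{corollary}
For $\beta\in(0,1]$ and $\eps>0$, the following are equivalent:
\begin{enumerate}[(a)]
\item $\beta\ge1/4$.
\item Every solution of the logit dynamics converges, in every monotone $\beta$-H\"older game.
\item Logit fictitious play converges from every initial state, in every monotone $\beta$-H\"older game.
\end{enumerate}
The equivalence also holds with ``strongly monotone'' in place of ``monotone''.
\end{corollary}

\section{Extensions and concluding remarks}\label{sec:ext}

\subsection{Links with variational inequalities}
Let the simplex be replaced by a compact convex set $\mathcal C$.
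Then \eqref{eq:FP} is the Frank--Wolfe method with harmonic steps for the problem of finding $x^*\in\mathcal C$ such that $\ip{F(x^*)}{x-x^*}\le0$ for all $x\in\mathcal C$.
For $C^1$ monotone fields it converges whatever the shape of $\mathcal C$ \cite{Hough}.
For continuous fields the shape matters.

\begin{proposition}
If $\mathcal C$ is a polytope and $F$ is continuous and monotone, then $\bar X_n$ converges to the solution set under \eqref{eq:FP}.
In contrast, for every $\beta\in(0,1/4)$ there are a finite-dimensional compact convex set, a monotone $\beta$-H\"older field with unique best responses, and an initial state, such that no accumulation point of $\bar X_n$ is a solution.
\end{proposition}

\begin{proof}
A polytope is the image of a simplex under a linear map $B$.
The game $x\mapsto B^\top F(Bx)$ is monotone and has the same gap, and each sequence of \eqref{eq:FP} lifts to it.
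So Theorem \ref{thm:FP} applies.

For the second claim, take $F$ and $X_1$ from Theorem \ref{thm:cycle-disc}, and let $h$ be the entropy.
On $\mathcal C=\{(x,s):x\in\X,\ h(x)\le s\le0\}$ consider the monotone field $(F(x),-\eps)$.
The unique best response to $(x,s)$ is $(b,h(b))$ with $b=\BR_{\eps h}(x)$.
Starting from $(X_1,h(X_1))$, the first component of \eqref{eq:FP} is thus logit fictitious play.
But the first component of any solution is the regularized equilibrium.
\end{proof}

\subsection{Scope of the counterexample}
The exponent $1/4$ is critical for the class of all games with finitely many actions.
Our examples use more and more actions as $\beta\uparrow1/4$, and we do not know the critical exponent for a fixed number of actions.
We have proved sharpness only for the entropy.
The initial state in Theorem \ref{thm:cycle-disc} is chosen together with the game, and we do not claim that the cycle is attracting.

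\appendix
\section{Auxiliary constructions}

\begin{lemma}\label{lem:rps}
There is a smooth embedding $y\colon\R/2\pi\Z\to\R^3$ such that $\sum_jy_j=0$, $1+y'>0$, and $\ip{\Delta_r\log(1+y')}{\Delta_ry}=0$ for all $r$.
\end{lemma}

\begin{proof}
Consider the rock--paper--scissors replicator equation $(\log f)'=Kf$ on $\{f>0:\sum_jf_j=3\}$, where $(Kf)_j=f_{j+1}-f_{j-1}$.
It conserves $f_1f_2f_3$, so it has a nonconstant periodic orbit.
Multiplying $K$ by a positive constant, we may assume that its least period is $2\pi$.
The mean of $f$ lies in $\ker K$, so it equals $(1,1,1)$.
Let $y$ be the primitive of $f-1$ with mean zero.
Then $\Delta_r\log f=K\Delta_ry$, and the orthogonality follows because $K$ is skew-symmetric.
The same identity shows that $y$ is injective, since $f$ is.
Finally $y'\neq0$, because the orbit avoids the rest point.
\end{proof}

\begin{lemma}\label{lem:phase}
Let $B=\Z_3\times\Z_{17}$ and $\theta^\circ_{(j,l)}=2\pi l/17$.
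Let $\mathcal K_0\subset\R^B\times\R^B$ consist of the pairs $(w,x)$ with $x=1$ and $w_{(j,l)}=1+y_j'(s)$ for some $s$.
There is a smooth map $\Theta$ from a compact neighborhood of $\mathcal K_0$ to $\R^B$ such that $\theta=\Theta(w,x)$ solves
\begin{equation}\label{eq:moments}
\sum_{i\in B}w_ie^{\mathrm in\theta_i}=\sum_{i\in B}x_ie^{\mathrm in\theta_i}=0\qquad(n=1,\dots,8).
\end{equation}
For $w=x=1$, these equations are solved by $\theta^\circ$.
\end{lemma}

\begin{proof}
The vector $\theta^\circ$ solves \eqref{eq:moments} whenever $w$ and $x$ depend only on $j$.
Let $D(w,x)\colon\R^{51}\to\mathbb C^{16}\cong\R^{32}$ be the derivative of the left-hand sides with respect to $\theta$ at $\theta^\circ$.
On $\mathcal K_0$ it maps $\delta$ to
\[
\Bigl(\mathrm in\sum_j(1+y_j'(s))\hat\delta_j(n),\ \mathrm in\sum_j\hat\delta_j(n)\Bigr)_{n\le8},
\qquad
\hat\delta_j(n)=\sum_l\delta_{(j,l)}e^{2\pi\mathrm inl/17}.
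\]
The numbers $\hat\delta_j(n)$, $1\le n\le8$, can take arbitrary complex values.
The vectors $1+y'(s)$ and $(1,1,1)$ are linearly independent, since $y'(s)$ is nonzero and has zero sum.
Hence $D$ is onto.
Seek $\theta$ in the form $\theta^\circ+D(w,x)^*\mu$ with $\mu\in\R^{32}$.
On $\mathcal K_0$ the value $\mu=0$ is a solution, and the derivative $DD^*$ with respect to $\mu$ is invertible there.
By the implicit function theorem and compactness, there is a unique small solution $\mu(w,x)$ near $\mathcal K_0$, and it is smooth.
\end{proof}

The last lemma follows Minty's approach to extension theorems \cite{Minty}.

\begin{lemma}\label{lem:ext}
Let $q\ge3$ and $c>0$.
Suppose that any two elements of a nonempty set $\Gamma\subset\R^d\times\R^d$ satisfy $\ip{p'-p}{\xi'-\xi}\le-c|p'-p|^q$.
Then there is a monotone, $\frac1{q-1}$-H\"older map $\tilde R\colon\R^d\to\R^d$ with $\tilde R(\xi)=p$ for all $(\xi,p)\in\Gamma$.
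\end{lemma}

\begin{proof}
Let $\Psi(p)=c'\sum_i|p_i|^q$, with $c'>0$ so small that
\begin{equation}\label{eq:coco}
\ip{p'-p}{\xi'-\xi}+\Psi(p'-p)\le0
\end{equation}
on $\Gamma$.
A set satisfying \eqref{eq:coco} is the graph of a monotone, $\frac1{q-1}$-H\"older map.
By Zorn's lemma, it suffices to show that any $\xi\in\R^d$ can be added to the domain of such a set while preserving \eqref{eq:coco}.

We need a known moment inequality; see \cite{CK}.
Let $\alpha,\alpha'$ be independent copies of a bounded centered real random variable, and let $f=|\cdot|^q$.
As $f''$ is convex, Jensen's inequality shows that $s\mapsto\mathbb Ef(s-\alpha')-f(s)$ is convex.
A second application of Jensen's inequality gives $\mathbb Ef(\alpha-\alpha')\ge2\,\mathbb Ef(\alpha)$.

Take finitely many points $(\xi_j,p_j)$ of the set, and put $f_j(p)=\ip{p-p_j}{\xi-\xi_j}+\Psi(p-p_j)$.
Let $j,j'$ be independent random indices with any common law, and let $\bar p=\mathbb Ep_j$.
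By the moment inequality and \eqref{eq:coco},
\[
\mathbb Ef_j(\bar p)
\le\tfrac12\mathbb E\bigl[\ip{p_j-p_{j'}}{\xi_j-\xi_{j'}}+\Psi(p_j-p_{j'})\bigr]\le0 .
\]
The functions $f_j$ are convex, so the minimax theorem gives a point $p$ in the convex hull of the $p_j$ with $f_j(p)\le0$ for all $j$.
Each set $\{f_j\le0\}$ is compact.
By the finite intersection property, a single $p$ therefore works for all points of the set.
\end{proof}

\begin{thebibliography}{99}

\bibitem{Assouad} P. Assouad, Plongements lipschitziens dans $\R^n$, \emph{Bull. Soc. Math. France} 111 (1983), 429--448.

\bibitem{BF} M. Bena\"im and M. Faure, Consistency of vanishingly smooth fictitious play, \emph{Math. Oper. Res.} 38 (2013), 437--450.

\bibitem{BHS} M. Bena\"im, J. Hofbauer and S. Sorin, Stochastic approximations and differential inclusions, \emph{SIAM J. Control Optim.} 44 (2005), 328--348.

\bibitem{Brown} G. W. Brown, Iterative solution of games by fictitious play, in \emph{Activity Analysis of Production and Allocation}, Wiley, 1951, 374--376.

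\bibitem{CKA} Y.-W. Chen, C. Kizilkale and M. Arcak, Solving monotone variational inequalities with best response dynamics, arXiv:2409.09961, 2024.

\bibitem{CET} P. Constantin, W. E and E. S. Titi, Onsager's conjecture on the energy conservation for solutions of Euler's equation, \emph{Comm. Math. Phys.} 165 (1994), 207--209.

\bibitem{CK} D. C. Cox and J. H. B. Kemperman, Sharp bounds on the absolute moments of a sum of two i.i.d. random variables, \emph{Ann. Probab.} 11 (1983), 765--771.

\bibitem{DLS} C. De Lellis and L. Sz\'ekelyhidi Jr., Dissipative continuous Euler flows, \emph{Invent. Math.} 193 (2013), 377--407.

\bibitem{FL} D. Fudenberg and D. K. Levine, \emph{The Theory of Learning in Games}, MIT Press, 1998.

\bibitem{Ghosh} A. Ghosh, Continuous best-response dynamics in concave games, arXiv:2612.39751, 2026.

\bibitem{GM} I. Gilboa and A. Matsui, Social stability and equilibrium, \emph{Econometrica} 59 (1991), 859--867.

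\bibitem{HLMS} S. Hadikhanloo, R. Laraki, P. Mertikopoulos and S. Sorin, Learning in nonatomic games, Part I: Finite action spaces and population games, arXiv:2107.01595, 2021. Theorem numbers refer to this version.

\bibitem{Hammond} J. H. Hammond, \emph{Solving asymmetric variational inequality problems and systems of equations with generalized nonlinear programming algorithms}, PhD thesis, MIT, 1984.

\bibitem{Harks} T. Harks, Last-iterate convergence of Frank--Wolfe for nonlinear variational inequalities on polytopes, arXiv:2610.17127, 2026.

\bibitem{HS02} J. Hofbauer and W. H. Sandholm, On the global convergence of stochastic fictitious play, \emph{Econometrica} 70 (2002), 2265--2294.

\bibitem{HS07} J. Hofbauer and W. H. Sandholm, Evolution in games with randomly disturbed payoffs, \emph{J. Econom. Theory} 132 (2007), 47--69.

\bibitem{HS09} J. Hofbauer and W. H. Sandholm, Stable games and their dynamics, \emph{J. Econom. Theory} 144 (2009), 1665--1693.

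\bibitem{HSo} J. Hofbauer and S. Sorin, Best response dynamics for continuous zero-sum games, \emph{Discrete Contin. Dyn. Syst. Ser. B} 6 (2006), 215--224.

\bibitem{Hough} M. Hough, Convergence of the Frank--Wolfe algorithm for monotone variational inequalities, arXiv:2603.12104, 2026.

\bibitem{Isett} P. Isett, A proof of Onsager's conjecture, \emph{Ann. of Math.} 188 (2018), 871--963.

\bibitem{Minty} G. J. Minty, On the extension of Lipschitz, Lipschitz--H\"older continuous, and monotone functions, \emph{Bull. Amer. Math. Soc.} 76 (1970), 334--339.

\bibitem{Nash} J. Nash, $C^1$ isometric imbeddings, \emph{Ann. of Math.} 60 (1954), 383--396.

\bibitem{Onsager} L. Onsager, Statistical hydrodynamics, \emph{Nuovo Cimento} 6, Suppl. 2 (1949), 279--287.

\bibitem{Robinson} J. Robinson, An iterative method of solving a game, \emph{Ann. of Math.} 54 (1951), 296--301.

\bibitem{San10} W. H. Sandholm, \emph{Population Games and Evolutionary Dynamics}, MIT Press, 2010.

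\end{thebibliography}

\end{document}
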